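# Sharp Bounds on the Number of Positive Terms in Power-Sum-DC Decompositions of Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Boosted DCA of Zhang and Niu writes a polynomial as $f=g-h$, where $g$ and $h$ are sums of even powers of affine functions. The size of its convex subproblem is the number of terms of $g$. We determine the smallest possible worst-case value of this number for $n\ge2$ variables, even degree $d=2k\ge4$, and decompositions valid on all of $\mathbb R^n$. For forms it is exactly $N=\binom{n+k-1}{k}$, and it is attained by a closed formula. If $h$ is only required to be convex, it is exactly $2n-1$, and $h$ can still be chosen sos-convex. The same two values hold for all polynomials of degree at most $d$ when parallel terms count as one block, and arbitrary convex ridge functions cannot lower them. For fixed $d$, a polynomial with independent uniform coefficients needs $(1-o(1))N$ and $(2-o(1))n$ blocks, respectively, with high probability. For forms with $h$ convex, we also find the order of the least worst-case curvature achievable with $m$ terms, once $m$ exceeds a constant multiple of $n$.

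## 1 Introduction

Consider the polynomial program

$$\min_{x\in\mathcal P} f(x),\tag{POPL}$$

where $\mathcal P\subseteq\mathbb R^n$ is a polyhedron, possibly unbounded, and $f$ has degree at most $d=2k$. Zhang and Niu [21] treat it as a difference-of-convex (DC) program through the power-sum decomposition

$$f(x)=\underbrace{\sum_{i=1}^{m_1}(\langle a_i,x\rangle+\alpha_i)^d}_{g(x)}-\underbrace{\sum_{j=1}^{m_2}(\langle b_j,x\rangle+\beta_j)^d}_{h(x)}.\tag{1}$$

They compute (1) by expanding $f$ in a fixed basis of $\binom{n+d}{d}$ powers, so $m_1$ can be as large as $\binom{n+d}{d}$. The first question they leave open is how to produce decompositions with the fewest terms.

The two counts in (1) play different roles. Their Boosted DCA with exact line search (BDCA$_{\rm e}$) uses $h$ only through $\nabla h=\nabla g-\nabla f$. The component $g$ defines the convex subproblem. The Fast Dual Proximal Gradient (FDPG) method [5] solves that subproblem with one dual variable and one scalar proximal step for each term of $g$. We therefore ask how small $m_1$ can be.

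Ahmadi and Hall [1] and Niu [15] construct sum-of-squares DC decompositions of general polynomials. Like [1], we obtain decompositions from an interior point of a convex cone, but we need an interior point with as few terms as possible. For forms, the minimum of $m_1+m_2$ is the real Waring rank, whose maximum has order $n^{d-1}$ for fixed $d$ (see [8]). Fatemi et al. [12] use Waring rank to bound the total size of DC decompositions of monomials.

The closest work on $m_1$ itself is that of Reznick [19], who calls a componentwise minimal pair $(m_1,m_2)$ a *signature*. For binary forms he proves the sharp bound $m_1\le k+1$, and he exhibits sextics with two signatures. The standard lower bound on $m_1$ is the number of positive eigenvalues of the catalecticant matrix [18, 19]. To our knowledge, the worst-case value of $m_1$ was known only for $n=2$ or $d=2$.

*Contribution.* Let $n,k\ge2$ and $N=\binom{n+k-1}{k}$.

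(i) Every form of degree $d$ has a power-sum decomposition with at most $N$ positive terms, and an open set of forms needs $N$ (Theorem 1). For (1), the exact worst-case value of $m_1$ is $\binom{n+k}{k}$. For fixed $d$ and large $n$, almost every form has more than one signature.

(ii) If $h$ need not be a power sum, exactly $2n-1$ blocks are needed in the worst case, whatever the even degree $d\ge4$. Requiring $h$ to be sos-convex costs no extra block (Theorem 2).

(iii) For fixed $d$, both bounds are asymptotically attained by dense random polynomials with uniform coefficients, a test model of [21] (Theorem 3). The catalecticant certifies on average at most half of the first bound.

(iv) For forms with $h$ convex and $m\ge C_0n$ terms in $g$, where $C_0$ is an absolute constant, the least worst-case relative curvature of $g$ has order $1+n^k/m$ (Theorem 4).

For quartics in 50 variables, the worst-case $m_1$ in (1) drops from 316,251 to 1,326. With $h$ sos-convex, 99 blocks suffice.

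Section 2 fixes notation. Section 3 proves the lower bounds, and Section 4 gives the matching decompositions. Section 5 treats random polynomials. Section 6 discusses curvature and the use of the decompositions in BDCA$_{\rm e}$. The last section lists open questions.

## 2 Notations and preliminaries

Throughout, $n\ge2$, $k\ge2$ and $d=2k$. Positive constants $C$ and $\eta$ depend only on $d$ and may change between occurrences. The norm $\|\cdot\|$ is Euclidean for vectors and tensors, and spectral for matrices.

Let $\mathbb H_j$ be the space of real forms of degree $j$ in $n$ variables. Its dimension is $s_{n,j}=\binom{n+j-1}{j}$, so $N=s_{n,k}$. Let $\mathbb R_d[x]$ be the space of polynomials of degree at most $d$, and let $f_d$ be the degree-$d$ part of $f$. For $q\in\mathbb H_j$ and smooth $\varphi$,

$$q(\partial)\,\varphi(\langle a,x\rangle)=q(a)\,\varphi^{(j)}(\langle a,x\rangle).\tag{2}$$

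A polynomial $h$ is *sos-convex* if $y^\top\nabla^2h(x)y$ is a sum of squares in $(x,y)$.

A function is *$m$-separable* if it equals $\sum_{i=1}^m\varphi_i(\langle a_i,x\rangle)$ with convex $\varphi_i:\mathbb R\to\mathbb R$. The summands are its *blocks*. It is *separable* if it is $m$-separable for some finite $m$. This is the structure that FDPG exploits, and it includes every sum of even powers of affine functions. Define

$$\begin{aligned}\sigma(f)&=\min\{m:\ f=g-h,\ g\text{ is $m$-separable},\ h\text{ is separable}\},\\ \kappa(f)&=\min\{m:\ f=g-h,\ g\text{ is $m$-separable},\ h\text{ is convex}\}.\end{aligned}$$

Both the identity and the convexity are required on all of $\mathbb R^n$.

Sections 5 and 6 use the following published facts.

**(F1)** *Bombieri's inequality* [4]. For symmetric tensors $u,v$ of orders $p,q$, we have $\|\mathrm{sym}(u\otimes v)\|^2\ge\frac{p!\,q!}{(p+q)!}\|u\|^2\|v\|^2$.

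**(F2)** *Concentration* [14]. If $\xi$ is a standard Gaussian vector and $F$ is $L$-Lipschitz, then $\Pr(F(\xi)\le\mathbb EF-t)\le e^{-t^2/(2L^2)}$. The same holds for the uniform law on a cube $[-1,1]^v$, which is a 1-Lipschitz image of the Gaussian law.

**(F3)** *Sign patterns* [17]. Any $s$ real polynomials of degree at most $D$ in $v\ge2$ variables realize at most $(50Ds)^v$ sign vectors in $\{-,0,+\}^s$.

**(F4)** *Gaussian samples* [20, Chapter 8]. Let $\xi_1,\dots,\xi_m$ be independent standard Gaussian vectors in $\mathbb R^n$. The expected supremum, over all slabs, of the difference between empirical frequency and probability is at most an absolute constant times $\sqrt{n/m}$. Also, by Chevet's inequality,
$$\mathbb E\max_{\|x\|=1}\Big(\sum_i\langle\xi_i,x\rangle^d\Big)^{1/d}\le C(\sqrt n+m^{1/d}).$$

## 3 Lower bounds for separable DC decompositions

Part (i) of the next lemma extends the catalecticant argument from powers to arbitrary convex blocks. The differentiation used to isolate a block is classical [10].

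**Lemma 1.** *Let $f\in\mathbb R_d[x]$, let $g=\sum_{i=1}^m\varphi_i(\langle a_i,x\rangle)$ be $m$-separable, and let $h=g-f$.*

*(i) If $h$ is separable, then $q(\partial)^2f_d\le0$ for every $q\in\mathbb H_k$ vanishing at $a_1,\dots,a_m$.*

*(ii) If $h$ is convex, then $y^\top\nabla^2f_d(x)y\le0$ whenever $\langle a_i,x\rangle\langle a_i,y\rangle=0$ for all $i$.*

*Proof.* (i) Write $h=\sum_j\psi_j(\langle b_j,x\rangle)$. After merging blocks, we may assume that the $b_j$ are nonzero and pairwise nonparallel. Convolve $f=g-h$ with a smooth, compactly supported probability density. This preserves $f_d$, the directions and the convexity of each block. So we may assume that all blocks are smooth.

By (2), the constant $q(\partial)^2f=q(\partial)^2f_d$ satisfies

$$q(\partial)^2f_d=-\sum_{j\in J}q(b_j)^2\,\psi_j^{(d)}(\langle b_j,x\rangle),\qquad J=\{j:q(b_j)\ne0\}.\tag{3}$$

Fix $j\in J$. For each $l\in J\setminus\{j\}$, choose $v_l\perp b_l$ with $\langle v_l,b_j\rangle\ne0$. Differentiating (3) along all the $v_l$ and along $b_j$ gives $\psi_j^{(d+|J|)}=0$. Thus $\psi_j$ is a polynomial.

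Suppose the largest degree $D$ of these polynomials exceeds $d$. By convexity, $D$ is even and those of degree $D$ have positive leading coefficients. The part of degree $D-d$ on the right of (3) is then a nonempty negative combination of even powers of nonzero linear forms. It cannot vanish, which contradicts (3). Hence each $\psi_j^{(d)}$ with $j\in J$ is a constant, and convexity makes it nonnegative. The claim follows from (3).

(ii) For a function $u$, put $\delta_u(t)=u(tx+y)+u(tx-y)-2u(tx)$. A block of $g$ with $\langle a_i,y\rangle=0$ contributes zero to $\delta_g$. A block with $\langle a_i,x\rangle=0$ contributes a constant. Since $\delta_h\ge0$, the polynomial $\delta_f=\delta_g-\delta_h$ is bounded above. Its degree is at most $d-2>0$, and its coefficient of $t^{d-2}$ is $y^\top\nabla^2f_d(x)y$. This coefficient is therefore nonpositive. ∎

**Proposition 1.** *For all $f$ in a neighborhood of $\|x\|^d$ in $\mathbb R_d[x]$, we have $\sigma(f)\ge N$ and $\kappa(f)\ge2n-1$.*

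*Proof.* For a standard Gaussian vector $\xi$, we have $(d-1)!!\,\|x\|^d=\mathbb E\langle\xi,x\rangle^d$. Thus $q(\partial)^2\|x\|^d$ is a positive multiple of $\mathbb E\,q(\xi)^2$, which is positive for $0\ne q\in\mathbb H_k$. Also, the Hessian of $\|x\|^d$ is positive definite for $x\ne0$. By homogeneity and compactness, both properties hold for $f_d$ when $f$ is near $\|x\|^d$.

If $m<N$, some nonzero $q\in\mathbb H_k$ vanishes at $a_1,\dots,a_m$. This contradicts Lemma 1(i). If $m\le2n-2$, split the $a_i$ into two groups of at most $n-1$ vectors. Choose $x\neq0$ orthogonal to the first group and $y\ne0$ orthogonal to the second. This contradicts Lemma 1(ii). ∎

*Remark 1.* Lemma 1 involves only $f_d$. So the lower bounds of this paper on $\sigma$ and $\kappa$ remain valid if quadratic terms, such as the regularizer $\frac\rho2\|x\|^2$ of [21], are added to either component free of charge.

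## 4 Optimal decompositions

### 4.1 Power sums in both components

We need one function with two positive representations: one with only $N$ directions, and one whose directions span everything. Both come from the Gaussian cubature formulas of Berens, Schmid and Xu [7], whose nodes form an interpolation lattice of Chung and Yao [9]. We include the short proofs.

Put $\nu=n-1$. For $t\in\mathbb R^\nu$, define $a(t)\in\mathbb R^n$ and $\Delta(t)$ by

$$\prod_{l=1}^{\nu}(z-t_l)=\sum_{i=1}^na_i(t)z^{n-i},\qquad\Delta(t)=\prod_{l<l'}(t_l-t_{l'}).$$

For $j\ge1$, let $\tau_i=\cos\frac{(2i-1)\pi}{2(\nu+j)}$, $i=1,\dots,\nu+j$. Each $\nu$-element subset $S$ of these indices gives a node $b=a(\tau_S)$, a positive weight and a form:

$$w_j(b)=\frac{\Delta(\tau_S)^2}{(\nu+j)^{\nu}},\qquad q_b(z)=\prod_{i\notin S}\Big(\sum_{p=1}^nz_p\,\tau_i^{\,n-p}\Big)\in\mathbb H_j.$$

Let $Z_j$ be the set of these nodes. It has $\binom{\nu+j}{j}=s_{n,j}$ elements, each with first coordinate 1.

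**Lemma 2.** *(i) For a polynomial $q$ on $\mathbb R^n$, the sum $\sum_{b\in Z_j}w_j(b)q(b)$ has the same value for all $j$ with $\deg q\le2j+1$.*

*(ii) The powers $\langle b,x\rangle^j$, $b\in Z_j$, form a basis of $\mathbb H_j$. The coordinates of $f\in\mathbb H_j$ in this basis are*

$$\lambda_b=\frac{q_b(\partial)f}{j!\,q_b(b)}.\tag{4}$$

*Proof.* (i) Let $\mu$ be the probability measure $dt/(\pi\sqrt{1-t^2})$ on $(-1,1)$. The equal-weight Gauss–Chebyshev rule on $\tau_1,\dots,\tau_{\nu+j}$ is exact for $\mu$ up to degree $2(\nu+j)-1$. The polynomial $q(a(t))\Delta(t)^2$ has degree at most $2j+1+2(\nu-1)=2(\nu+j)-1$ in each variable. It is symmetric and vanishes when two variables coincide. Applying the rule in each variable gives

$$\frac1{\nu!}\int q(a(t))\Delta(t)^2\,d\mu^{\otimes\nu}(t)=\sum_{b\in Z_j}w_j(b)q(b).$$

The left side does not depend on $j$.

(ii) For $b=a(\tau_S)$ and $b'=a(\tau_{S'})$, we have $q_b(b')=\prod_{i\notin S}\prod_{l\in S'}(\tau_i-\tau_l)$. This is nonzero exactly when $S=S'$. By (2), the $s_{n,j}$ powers are linearly independent and (4) holds. ∎

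Lemma 2(i) shows that, for every univariate polynomial $\varphi$ of degree at most $d$ and every $j\ge k$,

$$\sum_{a\in Z_k}w_k(a)\varphi(\langle a,x\rangle)=\sum_{b\in Z_j}w_j(b)\varphi(\langle b,x\rangle).\tag{5}$$

This yields the following procedure, which requires no linear solve.

> **Algorithm 1: Power-sum decomposition with $N$ positive terms**
>
> **Input:** $f\in\mathbb H_d$.
>
> 1. Compute $\lambda_b$ for $b\in Z_d$ by (4).
> 2. Set $M=\max\{0,\ \max_b\lambda_b/w_d(b)\}$.
> 3. Return $g=M\sum_{a\in Z_k}w_k(a)\langle a,x\rangle^d$ and $h=\sum_{b\in Z_d}(Mw_d(b)-\lambda_b)\langle b,x\rangle^d$.

**Theorem 1.** *We have $\max_{f\in\mathbb R_d[x]}\sigma(f)=N$. Moreover:*

*(i) For $f\in\mathbb H_d$, Algorithm 1 writes $f=g-h$, where $g$ and $h$ are sums of $m_1\le N$ and $m_2\le s_{n,d}$ $d$-th powers of linear forms.*

*(ii) Every $f\in\mathbb H_d$ also has such a decomposition with $m_1\le N$ and $m_2\le s_{n,d-1}$.*

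*(iii) Every $f\in\mathbb R_d[x]$ has a decomposition (1) in which $g$ is $N$-separable.*

*Proof.* (i) All coefficients in Step 3 are nonnegative, so they can be absorbed into the linear forms. The identity $g-h=f$ follows from Lemma 2(ii) and (5) with $\varphi(t)=t^d$.

(ii) Let $G=\sum_{a\in Z_k}w_k(a)\langle a,x\rangle^d$. Consider the map

$$\Phi:(\mathbb R^n)^{Z_{d-1}}\to\mathbb H_d,\qquad\Phi((v_b)_b)=\sum_b\langle v_b,x\rangle^d.$$

By (5), it takes the value $G$ at $v_b=w_{d-1}(b)^{1/d}b$. The image of its differential at that point is spanned by the forms $\langle b,x\rangle^{d-1}x_p$. By Lemma 2(ii), these span $\mathbb H_d$. The image of $\Phi$ therefore contains a neighborhood of $G$. For large $M$ it contains $G-f/M$, and $f=MG-M(G-f/M)$ is the required decomposition.

(iii) For $e\le d$, the operator $\partial_1^{d-e}$ maps $\mathbb H_d$ onto $\mathbb H_e$. It sends $\langle b,x\rangle^d$ to a multiple of $\langle b,x\rangle^e$. Hence the powers $\langle b,x\rangle^e$, $b\in Z_d$, span $\mathbb H_e$. The polynomials $(t+i)^d$, $0\le i\le d$, form a basis of $\mathbb R_d[t]$. We can thus write

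$$f=\sum_{b\in Z_d}\sum_{i=0}^d\lambda_{b,i}(\langle b,x\rangle+i)^d.$$

Take $\varphi(t)=\sum_{i=0}^d(t+i)^d$ and $g=M\sum_{a\in Z_k}w_k(a)\varphi(\langle a,x\rangle)$. By (5),

$$g-f=\sum_{b\in Z_d}\sum_{i=0}^d(Mw_d(b)-\lambda_{b,i})(\langle b,x\rangle+i)^d.$$

All coefficients are positive for large $M$. This proves (iii), so $\sigma(f)\le N$. Proposition 1 shows that equality occurs. ∎

**Corollary 1.** *Every $f\in\mathbb R_d[x]$ has a decomposition (1) with $m_1\le\binom{n+k}{k}$ and $m_2\le\binom{n+d-1}{d-1}$. For $f=(1+\|x\|^2)^k$, every decomposition (1) has $m_1\ge\binom{n+k}{k}$.*

*Proof.* Homogenization identifies decompositions (1) with power-sum decompositions of a form in $n+1$ variables. Apply Theorem 1(ii) and Proposition 1 in that dimension. ∎

**Corollary 2.** *If $2N<s_{n,d}/n$, then almost every form in $\mathbb H_d$ has at least two signatures. This covers quartics with $n\ge19$, and each even $d\ge4$ for all large $n$.*

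*Proof.* Signed sums of $r$ powers lie in the images of finitely many polynomial maps from $\mathbb R^{rn}$. So for almost every $f$, every decomposition has $m_1+m_2\ge s_{n,d}/n$. A unique signature would be componentwise below every achievable pair. By Theorem 1(i), applied to $f$ and $-f$, both of its entries would be at most $N$, a contradiction. For $d=4$, the hypothesis reads $24n<(n+2)(n+3)$. In general, its two sides have orders $n^k$ and $n^{2k-1}$. ∎

*Remark 2.* We have $s_{n,d-1}<d\,s_{n,d}/n$. So for almost every form, the bound on $m_2$ in Theorem 1(ii) is within a factor $d$ of the least total number of terms. Reznick [19, Section 5] asks, for binary forms, whether multiple signatures can occur on an open set. Corollary 2 shows that they are generic in many variables. It does not address the binary case.

### 4.2 A power sum in the first component only

Fix distinct reals $t_1,\dots,t_{2n-1}$, and put

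$$\ell_i(x)=\sum_{p=1}^nt_i^{\,p-1}x_p,\qquad G=\sum_{i=1}^{2n-1}\big(\ell_i^2+\ell_i^d\big).$$

The number $2n-1$ arises for the same reason as in real phase retrieval [2]: two nonzero vectors cannot together annihilate all the $\ell_i$. That observation gives convexity. The next lemma is stronger and gives sos-convexity. Step 2 of its proof adapts Johnston's argument for subspaces containing no state with positive partial transpose [13].

Let $E$ be the space of polynomials in $(x,y)$ that are linear forms in $y$ and have degree at most $k-1$ in $x$. Let $B$ be the span of all products of two elements of $E$. It consists of the quadratic forms in $y$ whose coefficients have degree at most $d-2$ in $x$. Let $\Sigma\subset B$ be the cone of sums of squares of elements of $E$.

**Lemma 3.** *The polynomial $P=y^\top\nabla^2G(x)y$ lies in the interior of $\Sigma$ in $B$.*

*Proof.* We have

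$$P=\sum_i\Big(2\ell_i(y)^2+d(d-1)\big(\ell_i(x)^{k-1}\ell_i(y)\big)^2\Big)\in\Sigma.$$

If $P$ is not interior, there is a nonzero linear functional $\Lambda$ on $B$ with $\Lambda\ge0$ on $\Sigma$ and $\Lambda(P)=0$. Put $K=\{u\in E:\Lambda(u^2)=0\}$. By the Cauchy–Schwarz inequality, $K$ is a subspace and

$$\Lambda(uv)=0\quad\text{for all }u\in K,\ v\in E.\tag{6}$$

We show that $K=E$, which forces $\Lambda=0$. From $\Lambda(P)=0$, the space $K$ contains all $\ell_i(y)$, hence all $y_q$. It also contains all $\ell_i(x)^{k-1}\ell_i(y)$.

**Step 1.** Fix $\ell=\ell_i$. We claim that, for $1\le j\le k-1$,

$$s\,\ell(x)^j\ell(y)\in K\quad\text{for every monomial }s(x)\text{ of degree at most }k-1-j.$$

This holds for $j=k-1$. Suppose it holds for $j+1$, where $j\ge1$, and let $\deg s\le k-1-j$. If $s=1$, put $s'=s''=1$. Otherwise choose a variable $x_p$ dividing $s$, and put $s'=s/x_p$ and $s''=sx_p$. Then

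$$\big(s\,\ell(x)^j\ell(y)\big)^2=\big(s'\ell(x)^{j+1}\ell(y)\big)\big(s''\ell(x)^{j-1}\ell(y)\big).$$

The first factor lies in $K$ and the second lies in $E$. The claim for $j$ follows from (6).

**Step 2.** Fix a monomial $s(x)$ of degree at most $k-2$, and put $A_e=\sum_{p+q=e}x_py_q$. By Step 1, $K$ contains

$$s\,\ell_i(x)\ell_i(y)=\sum_{e=2}^{2n}t_i^{\,e-2}\,sA_e\qquad(i=1,\dots,2n-1).$$

The Vandermonde matrix of this system is invertible, so $sA_e\in K$ for every $e$.

We prove $sx_py_q\in K$ by induction on $e=p+q$. Let $(p,q)\ne(p',q')$ both have sum $e$. Then one of $p+q'$ and $p'+q$ is smaller than $e$. The induction hypothesis and (6) give

$$\Lambda\big((sx_py_q)(sx_{p'}y_{q'})\big)=\Lambda\big((sx_py_{q'})(sx_{p'}y_q)\big)=0.$$

Therefore $0=\Lambda((sA_e)^2)=\sum_{p+q=e}\Lambda((sx_py_q)^2)$, and every summand vanishes. For $e=2$ there are no cross terms, so this also starts the induction.

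Thus $K$ contains every monomial of $E$, a contradiction. ∎

**Theorem 2.** *We have $\max_{f\in\mathbb R_d[x]}\kappa(f)=2n-1$. Moreover:*

*(i) For every $f\in\mathbb R_d[x]$, the polynomial $MG-f$ is sos-convex for all large $M$. If $f\in\mathbb H_d$, so is $M\sum_i\ell_i^d-f$.*

*(ii) If $t_i=i-n$ and $c$ is the coefficient vector of $f\in\mathbb R_d[x]$, then $MG-f$ is convex for $M\ge d^3\,6^{nd}\|c\|_\infty$.*

*Proof.* (i) Since $y^\top\nabla^2f(x)y\in B$, Lemma 3 gives $P-M^{-1}y^\top\nabla^2f(x)y\in\Sigma$ for large $M$. If $f$ is a form, take the part of degree $d-2$ in $x$ of this sum of squares. It is again a sum of squares, and it omits the contribution of the terms $\ell_i^2$. The value of $\max\kappa$ now follows from Proposition 1.

(ii) Take any $n$ of the nodes and sort them. Their Lagrange polynomials have coefficient $\ell_1$-norms at most $n^{n-1}/(j!(n-1-j)!)$, for $0\le j<n$. These bounds sum to $2^{n-1}n^n/n!<6^n$. Hence at most $n-1$ indices satisfy $|\ell_i(x)|<6^{-n}\|x\|_1$, and likewise for $y$. Some index satisfies neither inequality, so

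$$y^\top\nabla^2G(x)y\ge6^{-nd}\,(1+\|x\|_1^{d-2})\,\|y\|_1^2.$$

Comparing the degree-$e$ part of $f$ coefficientwise with $\|c\|_\infty(\sum_px_p)^e$ gives

$$|y^\top\nabla^2f(x)y|\le\|c\|_\infty\sum_{e=2}^de(e-1)\|x\|_1^{e-2}\|y\|_1^2\le d^3\|c\|_\infty(1+\|x\|_1^{d-2})\|y\|_1^2.$$

The two estimates prove (ii). ∎

## 5 Random polynomials

Proposition 1 concerns polynomials close to $\|x\|^d$. Indefinite polynomials might be expected to need far fewer blocks. We show that typical ones do not.

In this section, $f_d=\sum_{|\alpha|=d}c_\alpha x^\alpha$ has independent coefficients uniform on $[-1,1]$. The other coefficients of $f$ are arbitrary.

Write $f_d(x)=\langle T,x^{\otimes d}\rangle$ with $T$ symmetric. The entries of $T$ are $c_\alpha/\binom d\alpha$. So the map $c\mapsto T$ is a contraction, and $\|T\|\le\sqrt{s_{n,d}}\le N$. Identify $q\in\mathbb H_k$ with the symmetric tensor $u$ for which $q(a)=\langle u,a^{\otimes k}\rangle$, and give $\mathbb H_k$ the tensor norm. Then

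$$q(\partial)^2f_d=d!\,\langle T,u\otimes u\rangle.\tag{7}$$

For a symmetric matrix $X$, let $\operatorname{tr}X_+$ be the sum of its positive eigenvalues.

**Lemma 4.** *Let $u_1,\dots,u_r$ be orthonormal symmetric tensors of order $p\le k$. Let $z_1,\dots,z_s$ be orthonormal symmetric tensors of order $d-2p$, with $s=1$ and $z_1=1$ if $p=k$. Put*

$$X^{(l)}=\big(\langle T,z_l\otimes u_i\otimes u_j\rangle\big)_{i,j\le r},\qquad F=\sum_{l=1}^s\operatorname{tr}X^{(l)}_+.$$

*Then $\Pr(F\le\eta\,sr^{3/2})\le\exp(-\eta\,sr^2)$.*

*Proof.* Consider one matrix $X=X^{(l)}$. For any tensor $Y$ of order $d$, we have $\langle T,Y\rangle=\sum_\alpha c_\alpha(\mathrm{sym}\,Y)_\alpha$, where $(\mathrm{sym}\,Y)_\alpha$ is the common entry of type $\alpha$. Its variance is thus at least $\|\mathrm{sym}\,Y\|^2/(3\,d!)$. Applying (F1) twice gives $\mathbb E\operatorname{tr}X^2\ge\eta r^2$.

For a unit vector $v$, the variable $v^\top Xv$ is centered and 1-Lipschitz in $c$. By (F2) and a $\frac14$-net of the sphere,

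$$\Pr(\|X\|>2t)\le2\cdot9^re^{-t^2/2}.$$

Hence $\mathbb E\operatorname{tr}X^4\le r\,\mathbb E\|X\|^4\le Cr^3$. Hölder's inequality gives

$$\mathbb E\operatorname{tr}|X|\ge\frac{(\mathbb E\operatorname{tr}X^2)^{3/2}}{(\mathbb E\operatorname{tr}X^4)^{1/2}}\ge\eta r^{3/2}.$$

Since $\mathbb EX=0$, we have $\mathbb E\operatorname{tr}X_+=\frac12\mathbb E\operatorname{tr}|X|$. So $\mathbb EF\ge\eta sr^{3/2}$.

The tensors $z_l\otimes u_i\otimes u_j$ are orthonormal. Therefore the block-diagonal matrix with blocks $X^{(l)}$ is a 1-Lipschitz function of $c$ in the Frobenius norm. On matrices of order $sr$, the function $\operatorname{tr}X_+=\max_{0\preceq Q\preceq I}\operatorname{tr}QX$ is $\sqrt{sr}$-Lipschitz in that norm. Apply (F2) with $t=\frac12\mathbb EF$. ∎

A subspace of $\mathbb H_k$ cut out by point conditions depends on at most $Nn$ parameters. The next lemma turns this into a counting statement.

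**Lemma 5.** *Let $1\le r<N$. There is a family $\mathcal U$ of at most $\exp(CNn\log n)$ subspaces of $\mathbb H_k$, each of dimension $r$, with the following property. For any set of at most $N-r$ points of $\mathbb R^n$, there is $U\in\mathcal U$ such that every unit vector of $U$ is within $N^{-2}$ of a form vanishing at those points.*

*Proof.* Put $m=N-r$. The tensors $a^{\otimes k}$ span the symmetric tensors. After deleting redundant points and adding new ones, we may therefore assume that there are $m$ points and that $a_1^{\otimes k},\dots,a_m^{\otimes k}$ are linearly independent.

Let $A$ be the $m\times N$ matrix of their coordinates in an orthonormal basis. The forms vanishing at the points constitute $\ker A$. Choose a set $I$ of $m$ columns maximizing $|\det A_I|$, and put $R=A_I^{-1}A_{I^c}$. Then

$$\ker A=\{(-Rv,v):v\in\mathbb R^r\}.$$

By Cramer's rule, $R_{ij}=D_{ij}/\det A_I\in[-1,1]$, where $D_{ij}$ is an $m\times m$ minor of $A$ up to sign.

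Record $I$ and the signs of the polynomials

$$\det A_I,\qquad D_{ij}-\theta\det A_I\quad\big(\theta\in N^{-3}\mathbb Z\cap[-1,1]\big).$$

There are at most $4N^5$ of them, of degree at most $kN$ in the $mn$ coordinates of the points. By (F3), the number of records is at most

$$2^N(200kN^6)^{Nn}\le\exp(CNn\log n).$$

For each record that occurs, put the kernel of one corresponding matrix $A$ into $\mathcal U$.

Two configurations with the same record have $|R_{ij}-R'_{ij}|\le N^{-3}$ for all $i,j$, so $\|R-R'\|\le N^{-2}$. A unit vector $(-R'v,v)$ has $\|v\|\le1$, and it is therefore within $N^{-2}$ of $(-Rv,v)$. ∎

**Theorem 3.** *Outside an event of probability at most $e^{-n}$,*

$$N-C\sqrt{Nn\log n}\le\sigma(f)\le N,\qquad2n-C\sqrt{n\log n}\le\kappa(f)\le2n-1.$$

*Proof.* The upper bounds are Theorems 1 and 2. Let $C_1$ be a sufficiently large constant depending on $d$.

**The bound on $\sigma$.** Put $r=\lceil C_1\sqrt{Nn\log n}\,\rceil$. We may assume $r<N$, since otherwise the bound is trivial. Suppose $\sigma(f)\le N-r$, and choose $U\in\mathcal U$ for the directions of $g$.

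Each unit vector $u\in U$ is within $N^{-2}$ of some $u'$ that vanishes at these directions. By Lemma 1(i) and (7), $\langle T,u'\otimes u'\rangle\le0$. Hence

$$\langle T,u\otimes u\rangle\le\|T\|\,\|u-u'\|\,(\|u\|+\|u'\|)\le3/N.$$

Apply Lemma 4 with $p=k$ to an orthonormal basis of $U$. The corresponding variable satisfies $F\le3r/N\le3\le\eta r^{3/2}$. A union bound over $\mathcal U$ gives probability at most

$$\exp(CNn\log n-\eta r^2)\le\tfrac12e^{-n}.$$

**The bound on $\kappa$.** Put $r=\lceil C_1\sqrt{n\log n}\,\rceil$, and assume $r<n$. Suppose $\kappa(f)\le2n-2r$. Split the directions of $g$ into two groups of at most $n-r$ vectors. Choose orthonormal vectors $x_1,\dots,x_r$ orthogonal to the first group, and orthonormal vectors $y_1,\dots,y_r$ orthogonal to the second.

Use Lemma 4 with $p=1$, $s=r$, $z_l=x_l^{\otimes(d-2)}$ and $u_i=y_i$. By Lemma 1(ii), every $X^{(l)}$ is negative semidefinite, so $F=0$.

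Put $\delta=(dNn^3)^{-1}$. Among the pairs of orthonormal $r$-frames, fix a net of size at most $(3/\delta)^{2rn}$ that approximates each of the $2r$ vectors within $\delta$. Passing to the net changes each matrix entry by at most $d\delta\|T\|\le n^{-3}$. It therefore changes $F$ by at most $r^{5/2}n^{-3}\le1$. So some pair in the net has $F\le1\le\eta r^{5/2}$. By Lemma 4, this has probability at most

$$\exp(Crn\log n-\eta r^3)\le\tfrac12e^{-n}.\qquad∎$$

*Remark 3.* Since $N\ge n^k/k!$ and $k\ge2$, both error terms are of lower order for fixed $d$. The catalecticant bound is the number of positive eigenvalues of the quadratic form (7). Its mean is at most $N/2$, because $f_d$ and $-f_d$ have the same law. Theorem 3 shows that the true value is asymptotically $N$.

## 6 Curvature and use in BDCA$_{\rm e}$

Add $\frac\rho2\|x\|^2$, with $\rho>0$, to both components of any decomposition from Section 4. Then $g$ and $h$ are convex polynomials and $h$ is strongly convex, which is the setting of the convergence theorems of [21]. The exact line search needs only the restriction of $f$ to a line. With Theorem 2, one FDPG iteration costs $O(n^2)$ arithmetic operations, $2n-1$ scalar proximal steps and one projection onto $\mathcal P$.

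Few terms have a price in curvature. For $u\in\mathbb H_d$, put

$$\operatorname{curv}(u)=\max_{\|x\|=\|y\|=1}|y^\top\nabla^2u(x)y|.$$

The next result adapts the Euclidean-section estimates of Bennett et al. [6] and the small-ball estimates used in phase retrieval [11].

**Theorem 4.** *There is an absolute constant $C_0$ such that the following hold.*

*(i) For each $m\ge C_0n$, there is a sum $G_m$ of $m$ $d$-th powers of linear forms with $\operatorname{curv}(G_m)\le C(1+n^k/m)$ such that $\operatorname{curv}(f)\,G_m-f$ is convex for every $f\in\mathbb H_d$.*

*(ii) If $f=\|x\|^d$, $g=\sum_{i=1}^m\langle a_i,x\rangle^d$ and $g-f$ is convex, then $\operatorname{curv}(g)\ge\eta(1+n^k/m)\operatorname{curv}(f)$.*

*Proof.* (i) For a unit vector $x$, the slab $\{\xi:|\langle\xi,x\rangle|<\frac14\}$ has Gaussian measure below $\frac15$. By (F4) and Markov's inequality, for $m\ge C_0n$ there are points $\xi_1,\dots,\xi_m$ such that

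- each of these slabs contains at most $m/3$ of them;
- $\sum_i\langle\xi_i,x\rangle^d\le C(n^k+m)$ for every unit vector $x$.

For unit vectors $x,y$, at least $m/3$ of the points avoid both slabs. Using Hölder's inequality for the upper bound, we obtain

$$\frac{m}{3\cdot4^d}\le\sum_i\langle\xi_i,x\rangle^{d-2}\langle\xi_i,y\rangle^2\le C(n^k+m).$$

Take $G_m=\frac{3\cdot4^d}{d(d-1)m}\sum_i\langle\xi_i,x\rangle^d$. Then $\nabla^2G_m(x)\succeq\|x\|^{d-2}I$, and both claims follow.

(ii) A convex form of even degree is nonnegative, so $g\ge\|x\|^d$. Taking Gaussian expectations gives

$$(d-1)!!\sum_i\|a_i\|^d\ge\mathbb E\|\xi\|^d\ge n^k.$$

Also $g(a_i/\|a_i\|)\ge\|a_i\|^d$ whenever $a_i\ne0$. Hence

$$\max_{\|x\|=1}g(x)\ge\max\Big\{1,\frac{n^k}{(d-1)!!\,m}\Big\}.$$

Finally, $\operatorname{curv}(g)\ge d(d-1)\max_{\|x\|=1}g(x)$ by Euler's identity, while $\operatorname{curv}(f)=d(d-1)$. ∎

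Thus order $N$ terms are needed in the worst case under either of two requirements: that $h$ be a power sum, or that the relative curvature of $g$ be bounded independently of $n$.

## 7 Conclusions and future work

For polynomials of degree at most $2k$, with $n,k\ge2$, the first component of a global DC decomposition needs exactly $\binom{n+k-1}{k}$ blocks in the worst case if both components are separable. It needs exactly $2n-1$ blocks if the second component is convex or sos-convex. For fixed degree, polynomials with independent uniform coefficients need almost as many. This settles the worst-case form of the minimal-terms question of [21] for the component that defines the convex subproblem.

These results bound the size of that subproblem. They do not bound the total running time of BDCA$_{\rm e}$, and we report no experiments. If convexity is required only on a bounded feasible set, the quadratic decomposition of [16] needs no higher powers at all.

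Several questions remain. The upper bounds apply to polynomials of odd degree $2k-1$, but we do not know the optimal values for that subclass. The exact order of $N-\sigma(f)$ for random $f$ is not determined here. Finally, Theorem 4 does not give the least curvature when $m$ is close to $2n-1$, where the multiplier in Theorem 2(ii) is exponential in $n$. That problem is closely related to the stability of real phase retrieval with the minimal number of measurements [3].

## References

1. Ahmadi, A.A., Hall, G.: DC decomposition of nonconvex polynomials with algebraic techniques. Math. Program. **169**, 69–94 (2018)
2. Balan, R., Casazza, P., Edidin, D.: On signal reconstruction without phase. Appl. Comput. Harmon. Anal. **20**, 345–356 (2006)
3. Balan, R., Wang, Y.: Invertibility and robustness of phaseless reconstruction. Appl. Comput. Harmon. Anal. **38**, 469–488 (2015)
4. Beauzamy, B., Bombieri, E., Enflo, P., Montgomery, H.L.: Products of polynomials in many variables. J. Number Theory **36**, 219–245 (1990)
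5. Beck, A., Teboulle, M.: A fast dual proximal gradient algorithm for convex minimization and applications. Oper. Res. Lett. **42**, 1–6 (2014)
6. Bennett, G., Dor, L.E., Goodman, V., Johnson, W.B., Newman, C.M.: On uncomplemented subspaces of $L_p$, $1<p<2$. Israel J. Math. **26**, 178–187 (1977)
7. Berens, H., Schmid, H.J., Xu, Y.: Multivariate Gaussian cubature formulae. Arch. Math. **64**, 26–32 (1995)
8. Blekherman, G., Teitler, Z.: On maximum, typical and generic ranks. Math. Ann. **362**, 1021–1031 (2015)
9. Chung, K.C., Yao, T.H.: On lattices admitting unique Lagrange interpolations. SIAM J. Numer. Anal. **14**, 735–743 (1977)
10. Diaconis, P., Shahshahani, M.: On nonlinear functions of linear combinations. SIAM J. Sci. Stat. Comput. **5**, 175–191 (1984)
11. Eldar, Y.C., Mendelson, S.: Phase retrieval: stability and recovery guarantees. Appl. Comput. Harmon. Anal. **36**, 473–494 (2014)
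12. Fatemi, P., Maskan, H., Yurtsever, A., Sra, S.: The multi-block DC function class: theory, algorithms, and applications. arXiv:2604.17560 (2026)
13. Johnston, N.: Non-positive-partial-transpose subspaces can be as large as any entangled subspace. Phys. Rev. A **87**, 064302 (2013)
14. Ledoux, M.: The Concentration of Measure Phenomenon. American Mathematical Society (2001)
15. Niu, Y.S.: On difference-of-SOS and difference-of-convex-SOS decompositions for polynomials. arXiv:1803.09900 (2018)
16. Pham, D.T., Niu, Y.S.: An efficient DC programming approach for portfolio decision with higher moments. Comput. Optim. Appl. **50**, 525–554 (2011)
17. Pollack, R., Roy, M.-F.: On the number of cells defined by a set of polynomials. C. R. Acad. Sci. Paris Sér. I **316**, 573–577 (1993)
18. Reznick, B.: Sums of even powers of real linear forms. Mem. Amer. Math. Soc. **96**(463) (1992)
19. Reznick, B.: Laws of inertia in higher degree binary forms. Proc. Amer. Math. Soc. **138**, 815–826 (2010)
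20. Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)
21. Zhang, H., Niu, Y.S.: A Boosted-DCA with power-sum-DC decomposition for linearly constrained polynomial programs. J. Optim. Theory Appl. (2024); arXiv:2205.02571
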